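# How Fast Must Optimal Adversarial Attacks Move?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pydi and Jog showed that the optimal adversarial risk at a budget $\epsilon$ is the Bayes error of worst-case distributions in $\infty$-Wasserstein balls, and asked how these distributions evolve with $\epsilon$. We determine how much of the optimal risk an evolving attack can retain. An attack that stays within the budget and moves at bounded speed can always attain half of the optimal risk at all budgets, and the constant $1/2$ cannot be improved, even for two smooth densities in $\mathbb R^3$. To do better, the attack must outrun the budget. For $K$ classes and $\ell_p$ perturbations, the speed that is sufficient, and in the worst case necessary, to attain a fraction $1-\delta$ of the optimal risk has order $\min\{K,1/\delta\}^{1/q}$. Here $q=\min\{p,2\}$ for finite $p$, and $q=1$ for $p=\infty$. In particular, the full optimal risk costs constant speed for two classes, speed $\Theta(\sqrt K)$ in Euclidean space, and speed $\Theta(K)$ in $\ell_1$ and $\ell_\infty$. The lower bound uses graphs of large girth, and the upper bound routes mass along reversible random walks.

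## 1 Introduction

A minimax theorem for adversarial classification provides an attack that works against every classifier. Pydi and Jog [15] proved such a theorem for two classes. For each budget $\epsilon$, the class distributions can be moved by at most $\epsilon$ in the $\infty$-Wasserstein metric so that their Bayes error equals the optimal adversarial risk. García Trillos, Jacobs and Kim [10] obtained a version for many classes.

These results treat one budget at a time. On the classifier's side, García Trillos and Murray [11] link different budgets by a geometric evolution equation. In their concluding section, Pydi and Jog ask about the corresponding evolution of the worst-case distributions. The strongest answer would be a single motion of the data, at unit speed, which is an optimal attack of budget $t$ at every time $t$.

No such motion exists in general, and we measure the failure in two ways: by the risk that must be given up, and by the speed needed to recover it. We prove the following.

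- **A sharp factor $1/2$ within the budget:** Optimal attacks cannot evolve at unit speed even for two Gaussians in the plane. Every data distribution has a unit-speed attack that attains half of the optimal risk at all times. No larger fraction can be guaranteed at any fixed speed if the attack respects the budget. See Section 4.

- **A lower bound on speed:** If the attack may exceed the budget, then guaranteeing a fraction $1-\delta$ of the optimal risk in $\ell_p^d$ requires speed at least
$$\tfrac1{1440}\min\{K,1/\delta\}^{1/q},\qquad q=q(p):=\begin{cases}\min\{p,2\},&1\le p<\infty,\\ 1,&p=\infty.\end{cases}$$
See Section 5.

- **A matching construction:** A speed larger by a factor depending only on $p$ suffices for all distributions in all dimensions. This includes $\delta=0$, where no risk may be lost even while the mass is in transit. See Section 6.

Section 2 collects the tools we need, and Section 3 defines the problem and reviews earlier work. Section 7 lists open questions. The lemmas are proved in the appendices.

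**Notation:** The feature space is $\mathcal X=(\mathbb R^d,\|\cdot\|)$, with closed balls $B_r(x)$ and closed expansions $A^r=\{x:\operatorname{dist}(x,A)\le r\}$. For finite Borel measures, $|\alpha|$ is the total mass, and $\alpha\preceq\beta$ means $\alpha(A)\le\beta(A)$ for all Borel $A$. The symbols $\vee$ and $\wedge$ denote supremum and infimum in this order. We write $[n]=\{1,\dots,n\}$ and take $1/0=\infty$.

## 2 Preliminaries

### 2.1 Optimal Transport

For measures of equal mass, $W_\infty(\alpha,\beta)\le r$ if and only if they have a coupling supported on pairs at distance at most $r$. In that case $\alpha(A)\le\beta(A^r)$ for all Borel $A$. We use the following converse for unequal masses. It is the zero-cost, finitely supported case of the generalized Strassen theorem of [15].

**Proposition 1.** *Let $\alpha,\beta$ be finitely supported, with $\alpha(A)\le\beta(A^r)$ for every subset $A$ of the support of $\alpha$. Then some measure supported on pairs at distance at most $r$ has first marginal $\alpha$ and second marginal dominated by $\beta$.*

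### 2.2 Martingales in Normed Spaces

The space $\mathcal X$ has *martingale type $q\in[1,2]$ with constant $S\ge1$* if every finite $\mathcal X$-valued martingale satisfies
$$\mathbb E\|M_n-M_0\|^q\le S^q\sum_{i=1}^n\mathbb E\|M_i-M_{i-1}\|^q.\tag{1}$$
Every norm satisfies (1) with $q=S=1$. For $1<p<\infty$, the space $\ell_p^d$ satisfies (1) with $q=\min\{p,2\}$ and with $S$ depending only on $p$ (Pisier [14]; see also [13, Theorem 4.2]).

## 3 Attack Flows: Definitions and Related Work

### 3.1 Attacks at a Fixed Budget

A *configuration* is a tuple $\rho=(\rho_1,\dots,\rho_K)$ of finite measures with $\sum_y|\rho_y|=1$, where $K\ge2$. The data form a configuration $\mu$, in which $\mu_y$ is the distribution of class $y$ multiplied by its prior. Priors may be zero. The Bayes accuracy and Bayes error of $\rho$ are
$$\operatorname{acc}(\rho)=\Big|\bigvee_y\rho_y\Big|,\qquad \operatorname{err}(\rho)=1-\operatorname{acc}(\rho).$$
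Thus $\operatorname{acc}(\rho)\le|\nu|$ whenever $\nu$ dominates every $\rho_y$. Put $W_\infty(\rho,\rho')=\max_yW_\infty(\rho_y,\rho'_y)$ and
$$R_\epsilon=\sup\{\operatorname{err}(\rho):W_\infty(\mu,\rho)\le\epsilon\}.\tag{2}$$
A maximizer is an *optimal attack* of budget $\epsilon$.

For $K=2$, the minimax theorem of [15] identifies $R_\epsilon$ with the optimal adversarial risk. For general $K$, it is the optimal adversarial risk of classifiers that output probability vectors [10]. Our proofs use only (2).

### 3.2 Attacks That Evolve with the Budget

**Definition 1 (Attack flow).** An *attack flow of speed $L$* is a family of configurations $(\rho^t)_{t\ge0}$ with $\rho^0=\mu$ and $W_\infty(\rho^s,\rho^t)\le L|t-s|$. It is *feasible* if $W_\infty(\mu,\rho^t)\le t$ for all $t$. It is *$c$-optimal* if $\operatorname{err}(\rho^t)\ge cR_t$ for all $t$.

Flows of speed $1$ are feasible. Slowing a $c$-optimal flow of speed $L$ to unit speed gives a feasible flow with error at least $cR_{t/L}$ at time $t$. So $L$ also measures how far a unit-speed attack lags behind the optimal ones.

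The next two lemmas are proved in Appendix A. The first is a standard superposition principle (compare [12]).

**Lemma 1.** *For a flow of speed $L$ and each label $y$, there is a measure on $L$-Lipschitz trajectories in $\mathcal X$ whose marginal at every time $t$ is $\rho_y^t$.*

**Lemma 2.** *Fix $\mathcal X,K,L$ and $c$. If all finitely supported data admit a $c$-optimal flow of speed $L$, then all data do.*

The closest work on dependence on the budget is [11], which evolves the decision boundary and certifies its optimality by a transport plan at each budget. Weigand, Roith and Burger [16] describe gradient attacks by flows in $W_\infty$. Their flows attack a fixed classifier, whereas the Bayes error lets the classifier respond at each time. We know of no earlier bounds on $c$ or $L$ in Definition 1.

Several ingredients come from elsewhere. The combinatorial core of Theorem 1(b), including its dual certificate, is the edge-arrival matching instance of Gamlath et al. [9]. Our part there is a geometric realization that forces a flow to behave like one fixed matching. The graph in Section 5 is the $\mathbb Z/2$ covering construction used by Arzhantseva, Guentner and Špakula [2]. The linear program in Section 6 is a form of those in [6, 10]. The random walk estimate adapts the forward and backward martingales used by Naor et al. [13] to study Ball's Markov type [3].

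## 4 Attack Flows within the Budget

### 4.1 Two Gaussians

Optimal attacks on Gaussians with a common covariance can be taken to be translations [4]. The direction of translation turns as the budget grows. The following result shows that no other choice of optimal attacks restores unit speed.

**Proposition 2.** *In Euclidean space, let the classes be $N(-a,\Sigma)$ and $N(a,\Sigma)$ with equal priors, where $\Sigma$ is positive definite and $a,\Sigma a$ are linearly independent. If $\rho^s,\rho^t$ are optimal attacks of budgets $0<s<t<\|a\|$, then $W_\infty(\rho^s,\rho^t)>t-s$.*

The proof is in Appendix B.

### 4.2 The Factor $1/2$ via Matchings

We need two families of points whose distances are almost equal, while their meeting places are comparatively far apart. Appendix B constructs them.

**Lemma 3.** *Fix $n$ and $L$. There are points $u_1,\dots,u_n,v_1,\dots,v_n$ in Euclidean $\mathbb R^3$, budgets $0<t_1<\dots<t_n$, and $\zeta>0$ with the following properties. Put*
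$$F_{ij}^k=B_{t_k+\zeta}(u_i)\cap B_{t_k+\zeta}(v_j),\qquad U_{ij}=(F^n_{ij})^{L(t_n-t_1)}.$$

1. *If $i+j\le k+1$, then $\|u_i-v_j\|\le2t_k$. Otherwise $F_{ij}^k=\varnothing$.*
2. *The sets $U_{ij}$ are disjoint. Moreover, $U_{ij}$ misses $B_{t_n+\zeta}(u_{i'})$ for $i'\ne i$, and misses $B_{t_n+\zeta}(v_{j'})$ for $j'\ne j$.*

**Theorem 1 (Sharp constant for feasible flows).**

*(a) For every norm, every $K$ and all data, there is a $\frac12$-optimal flow of speed $1$.*

*(b) For every $c>\frac12$ and $L\ge1$, there are two smooth, compactly supported densities in Euclidean $\mathbb R^3$ which, with equal priors, admit no feasible $c$-optimal flow of speed $L$.*

*Proof.* (a) By Lemma 2, we may assume that the data consist of finitely many labeled atoms. Go through the pairs of atoms with different labels in increasing order of distance. For each pair, match as much of their still unmatched mass as possible. Matched masses move to their midpoint at unit speed and stay there. Unmatched mass does not move.

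Let $M(t)$ be the amount matched in pairs at distance at most $2t$, counted once per pair. Then $\operatorname{err}(\rho^t)\ge M(t)$. The atoms exhausted by these pairs have total mass at most $2M(t)$. Any two other atoms with different labels are more than $2t$ apart, so one classifier is correct on all their $t$-balls. Hence $R_t\le2M(t)$.

(b) Apply Lemma 3 with $n$ even. Let $\mu_1$ consist of translates to $u_1,\dots,u_n$ of a smooth bump of mass $1/(2n)$ supported in $B_\zeta(0)$. Define $\mu_2$ in the same way from the $v_j$. Translating the pairs with $i+j=k+1$ to their midpoints gives $R_{t_k}\ge k/(2n)$. Therefore $\sum_kR_{t_k}\ge(n+1)/4$.

Given a feasible flow of speed $L$, put
$$x_{ij}=\min\{\rho_1^{t_n}(U_{ij}),\rho_2^{t_n}(U_{ij})\}.$$
Feasibility and property 2 show that every row and column of $(x_{ij})$ sums to at most $1/(2n)$. By feasibility and property 1, the measure $\rho_1^{t_k}\wedge\rho_2^{t_k}$ is carried by the sets $F^k_{ij}$ with $i+j\le k+1$. The speed bound gives $\rho_y^{t_k}(F^k_{ij})\le\rho_y^{t_n}(U_{ij})$. Hence
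$$\operatorname{err}(\rho^{t_k})=|\rho_1^{t_k}\wedge\rho_2^{t_k}|\le\sum_{i+j\le k+1}x_{ij}.$$
Summing over $k$,
$$\sum_{k=1}^n\operatorname{err}(\rho^{t_k})\le\sum_{i,j}x_{ij}(n+2-i-j)_+\le\sum_{i,j}x_{ij}\Big[\big(\tfrac n2+1-i\big)_++\big(\tfrac n2+1-j\big)_+\Big]\le\frac{n+2}8.$$
A $c$-optimal flow thus has $c\le(n+2)/(2n+2)$, which fails for large $n$. ∎

## 5 A Lower Bound on Speed via Graphs of Large Girth

We now drop feasibility. The example places $m$ classes on a graph with $m$ edge colors. To become indistinguishable, the classes need traffic along edges of every color. To keep the Bayes error high in the meantime, they must all lie under one measure of small mass. That measure can devote only about a $1/m$ share to a typical color, so the traffic must be fast.

**Lemma 4.** *For $m\ge2$ and $g\ge3$, there is a finite connected graph $G$ of girth at least $g$, whose vertex set $V$ lies in a Hamming cube with distance $d_H$, such that:*

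1. *The edges are $\{x,\sigma_jx\}$, where $\sigma_1,\dots,\sigma_m$ are involutions of $V$ with $d_H(x,\sigma_jx)=1$. We call $j$ the color of this edge.*
2. *There are functions $h_1,\dots,h_m:V\to\{0,1\}$ such that $\sigma_j$ flips $h_j$ and preserves the others.*
3. *If $d_H(x,x')<g$, then the graph distance satisfies $d_G(x,x')\le d_H(x,x')$.*

With $q=q(p)$, we can place $V$ in some $\ell_p^d$ so that
$$\tfrac12d_H(x,x')^{1/q}\le\|x-x'\|\le d_H(x,x')^{1/q}.\tag{3}$$
For $p\le2$, use the cube itself. For $2<p<\infty$, use Dvoretzky's theorem [7], by which every finite-dimensional Euclidean space embeds in some $\ell_p^d$ with distortion at most $2$. For $p=\infty$, use the isometry $x\mapsto(d_H(x,v))_{v\in V}$.

A flow need not follow the edges. The next lemma maps it back to them. We regard $G$ as a metric graph, with each edge an interval of length one.

**Lemma 5.** *Let $L\ge1$, $g>10(20L)^q$ and $\lambda=10(20L)^{q-1}$. Under (3), there is a map $f:V^L\to G$ that fixes $V$ and satisfies $d_G(f(z),f(z'))\le\lambda\|z-z'\|$ whenever $\|z-z'\|\le4L$.*

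Both lemmas are proved in Appendix C.

**Theorem 2 (Lower bound).** *Let $1\le p\le\infty$, $q=q(p)$ and $L\ge1$, and let $m>9(20L)^q$ be an integer. There are finitely supported data in some $\ell_p^d$, with $m$ equally likely classes, that admit no $(1-\frac1{4m})$-optimal flow of speed $L$.*

*Proof.* Take $G$ and $f$ from Lemmas 4 and 5. Let $U$ be the uniform distribution on $V$, let $p_y$ be uniform on $\{h_y=1\}$, and set $\mu_y=p_y/m$. Since $p_y\preceq2U$, we have $R_t\ge1-2/m$ for all $t$. Applying $\sigma_y$ with probability $1/2$ turns $p_y$ into $U$, so $R_1\ge1-1/m$.

Suppose a flow as in the statement exists. Put $p_y^t=m\rho_y^t$ and $\nu^t=\bigvee_yp_y^t$. Then $|\nu^t|\le m(1-R_t)+\frac14$, so
$$|\nu^t|\le\tfrac94\quad\text{for all }t,\qquad|\nu^1|\le\tfrac54.\tag{4}$$

Extend $h_j$ affinely along the edges, and let $H_j=h_j\circ f$. The set $Z_j=\{0<H_j<1\}$ is the preimage of the open edges of color $j$, so $Z_1,\dots,Z_m$ are disjoint. Define
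$$J_j=\lambda L\int_0^1\max_yp_y^t(Z_j)\,dt.$$
By (4), $\sum_jJ_j\le\frac94\lambda L$.

A trajectory $\gamma$ from Lemma 1 starts in $V$ and stays in $V^L$ until time $1$. The function $H_j\circ\gamma$ is $\lambda L$-Lipschitz on $[0,1]$. Its derivative vanishes at almost every time when $\gamma(t)\notin Z_j$, since it is then at an extreme value. Integrating over trajectories gives
$$\Big|\int H_j\,dp_y^1-\int H_j\,dp_y^0\Big|\le J_j\qquad\text{for all }j,y.$$

Fix $j$ and any $y\ne j$. Initially $\int H_j\,dp_j^0=1$ and $\int H_j\,dp_y^0=\frac12$. By (4), $\nu^1-p_y^1$ is a nonnegative measure of mass at most $\frac14$. Therefore
$$1-J_j\le\int H_j\,dp_j^1\le\int H_j\,d\nu^1\le\int H_j\,dp_y^1+\tfrac14\le\tfrac34+J_j.$$
So $J_j\ge\frac18$ for every $j$. Summing gives $m\le18\lambda L=9(20L)^q$, a contradiction. ∎

## 6 A Matching Upper Bound via Reversible Random Walks

The flow we construct visits good attacks for a doubling sequence of budgets. The difficulty is to pass from one to the next without a temporary drop in the Bayes error. Subsection 6.1 does this for configurations under a common dominating measure, and Subsection 6.2 reduces the general case to that one.

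Throughout this section, $\mathcal X$ satisfies (1), $m\ge2$ is an integer, and $C$ denotes absolute constants. A *curve of length at most $\ell$* is an $\ell$-Lipschitz map from $[0,1]$ to configurations, with respect to $W_\infty$. Lengths add under concatenation.

### 6.1 Transport under a Common Dominating Measure

Let $\nu$ be a measure with finite support $V$. A configuration $\rho$ is *$m$-packed in $\nu$* if $\rho_y\preceq\nu$ for all $y$ and $\sum_y\rho_y\preceq m\nu$.

Suppose each class must move by distance at most one. Providing each class with its own segments can require total capacity $m|\nu|$. The next lemma reduces this to $O(|\nu|)$ by making the classes share longer segments.

**Lemma 6 (Shared routes).** *Let $\rho,\rho'$ be $m$-packed in $\nu$, with $W_\infty(\rho,\rho')\le1$, and put $D=8Sm^{1/q}$. There are a measure $Q$ on $V^2$ and measures $\Phi_y$ on routes $(v_0,v_1,v_2,v_3)\in V^4$ such that:*

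1. *Under $\Phi_y$, the marginals of $v_0$ and $v_3$ are $\rho_y$ and $\rho'_y$.*
2. *For each $y$, the sum $Q_y$ of the marginals of $(v_0,v_1)$, $(v_1,v_2)$ and $(v_2,v_3)$ under $\Phi_y$ satisfies $Q_y\preceq Q$.*
3. *$Q$ is supported on pairs at distance at most $2D+1$, and $Q(A\times V)\le292\,\nu(A^{D+1})$ for all $A\subseteq V$.*

By property 3 and Proposition 1, nearby mass of $\nu$ can be spread along the segments. The classes can then move through the segments while the dominating measure stays fixed. This gives the following lemma.

**Lemma 7 (Transport without loss).** *If $\rho,\rho'$ are $m$-packed in $\nu$ and $W_\infty(\rho,\rho')\le r$, then they are joined by a curve of length at most $CSm^{1/q}r$ on which $\operatorname{acc}\le|\nu|$.*

Appendix D contains both proofs.

### 6.2 Joining Different Budgets via Duality

Let the data consist of finitely many labeled atoms $v=(x_v,y_v)$ with masses $\mu(v)>0$. A *$t$-group* is a nonempty set $e$ of atoms with distinct labels whose $t$-balls have a common point. Fix such a point $z_e$. With $e$ ranging over $t$-groups of size at most $m$, define
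$$a_m(t)=\min\Big\{\sum_ew_e:\ w\ge0,\ \sum_{e\ni v}w_e=\mu(v)\text{ for all }v\Big\}.\tag{5}$$
This is nonincreasing in $t$. Nonempty subsets of groups are groups, so the equalities may be relaxed to "$\ge$" without changing the value. Linear programming duality gives
$$a_m(t)=\max\Big\{\sum_v\mu(v)g_v:\ g\ge0,\ \sum_{v\in e}g_v\le1\text{ for all }e\Big\}.\tag{6}$$

A solution $w$ of (5) defines an attack $\rho(w)$ of budget $t$, which moves mass $w_e$ from each atom of $e$ to $z_e$. This attack is $m$-packed in $\sum_ew_e\delta_{z_e}$.

**Lemma 8.** *(a) $1-a_K(t)\ge R_t$, and $1-a_m(t)\ge(1-1/m)R_t$ for $m\le K$.*

*(b) Let $w,w'$ be optimal in (5) at budgets $s\le t$. Then $\rho(w)$ and $\rho(w')$ are joined by a curve of length at most $CSm^{1/q}t$ on which $\operatorname{acc}\le a_m(s)$.*

The proof, in Appendix D, uses an optimal solution of (6) to transport the new dominating measure into the old one.

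**Theorem 3 (Upper bound).** *Let $\mathcal X$ have martingale type $q$ with constant $S$, and let $0\le\delta<1$. All data with $K$ classes admit a $(1-\delta)$-optimal flow of speed $CS\min\{K,1/\delta\}^{1/q}$.*

*Proof.* By Lemma 2, assume finite support. Let $m=\min\{K,\lceil1/\delta\rceil\}$, so that $m\le2\min\{K,1/\delta\}$. By Lemma 8(a), it suffices to keep $\operatorname{acc}(\rho^t)\le a_m(t)$.

Choose $t_0>0$ smaller than half of every distance between distinct data locations. Put $t_k=2^kt_0$, and let $w^k$ be optimal in (5) at budget $t_k$. Each $t_0$-group sits at a single location. Taking that location as $z_e$ gives $\rho(w^0)=\mu$.

Stay at $\mu$ until time $t_0/2$. During this period the accuracy is at most $a_m(t_0)\le a_m(t)$. During $[t_k/2,t_k]$, follow the curve of Lemma 8(b) from $\rho(w^k)$ to $\rho(w^{k+1})$. The accuracy is at most $a_m(t_k)\le a_m(t)$, and the speed is at most $4CSm^{1/q}$. ∎

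Let $L_p(K,\delta)$ be the infimum of the speeds $L$ such that all $K$-class data, in every $\ell_p^d$, admit a $(1-\delta)$-optimal flow of speed $L$.

**Theorem 4 (Sharp order of the speed).** *Let $1\le p\le\infty$ and $q=q(p)$. There is a constant $C_p$ such that, for all $K\ge2$ and $0\le\delta<1$,*
$$\tfrac1{1440}\min\{K,1/\delta\}^{1/q}\le L_p(K,\delta)\le C_p\min\{K,1/\delta\}^{1/q}.$$

*Proof.* The upper bound follows from Theorem 3 and Subsection 2.2.

Two differently labeled atoms at distance $2$ have $R_1>0$, and cannot meet by time $1$ at a speed below one. So $L_p(K,\delta)\ge1$, which gives the lower bound when $\delta>1/8$.

For $\delta\le1/8$, let $m=\min\{K,\lfloor1/(4\delta)\rfloor\}$. Then $m\ge\frac18\min\{K,1/\delta\}$ and $\delta\le1/(4m)$. Theorem 2, with zero priors on the other classes, gives $L_p(K,\delta)\ge(m/9)^{1/q}/20$. This implies the stated bound. ∎

**Remark.** Take $q=S=1$ and $K=2$ in Theorem 3. In the binary setting of [15], one absolute speed then suffices to attain the full optimal risk at all times, for every norm, dimension and pair of priors. By Theorem 1(b), such a flow must in general exceed the budget.

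## 7 Discussion

The worst-case distributions of [15] cannot in general be assembled into a unit-speed evolution. Within the budget, the worst-case loss is exactly a factor of two. With extra speed the loss can be removed, and the worst-case speed is determined, up to constants, by the number of classes and the norm.

Three questions remain. First, our constants are large, and we do not know the least speed that gives full optimality for two classes. Second, the examples in Theorem 2 have very high dimension, so the order of the speed in a fixed dimension is not settled. Third, Theorem 1(b) uses three dimensions, and a better constant may be possible on the line or in the plane.

## Appendix A: Preliminary Lemmas

We give trajectories the topology of locally uniform convergence. By the Arzelà–Ascoli theorem, a family of measures on $L$-Lipschitz trajectories is tight whenever its initial marginals are tight.

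*Proof of Lemma 1.* Glue couplings of consecutive measures at the times $k2^{-n}$, each with displacement at most $L2^{-n}$, and interpolate linearly. The resulting measures on $L$-Lipschitz trajectories are tight. A subsequential weak limit has the required marginals at dyadic times, and by continuity at all times. ∎

*Proof of Lemma 2.* We have $\operatorname{acc}(\rho)=\sup_f\sum_y\int f_y\,d\rho_y$, where $f$ ranges over continuous maps into the probability simplex. Indeed, a Bayes classifier is a limit of such maps in $L^1(\sum_y\rho_y)$. Hence $\operatorname{err}$ is weakly upper semicontinuous.

Choose Borel maps $T_n$ with finite range such that $\|T_nx-x\|\le1/n$ on $B_n(0)$ and $T_nx=0$ elsewhere. Let $\mu^n$ be the image of $\mu$ under $T_n$, and let $\eta_n\to0$ be the data mass outside $B_n(0)$.

Take any attack of budget $t$ on $\mu$, and redirect to $0$ the mass that starts outside $B_n(0)$. The result is an attack of budget $t+1/n$ on $\mu^n$, whose accuracy is larger by at most $\eta_n$. Thus $R_{t+1/n}(\mu^n)\ge R_t(\mu)-\eta_n$.

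Let $(\rho^{n,t})$ be $c$-optimal flows of speed $L$ for $\mu^n$. Since $\mu^n\to\mu$ weakly, their measures on trajectories converge along a subsequence. The limit defines a flow $(\rho^t)$ of speed $L$ from $\mu$. Along this subsequence, $\rho^{n,t+1/n}\to\rho^t$ weakly for every $t$. Therefore
$$\operatorname{err}(\rho^t)\ge\limsup_n\operatorname{err}(\rho^{n,t+1/n})\ge cR_t(\mu).\qquad∎$$

## Appendix B: Proofs from Section 4

*Proof of Proposition 2.* For $0<r<\|a\|$, there is a unique $\lambda_r>0$ such that $z_r=(I+\lambda_r\Sigma)^{-1}a$ has norm $r$. The vectors $z_s,z_t$ are linearly independent. Indeed, $z_s=cz_t$ would give $(1-c)a+(\lambda_t-c\lambda_s)\Sigma a=0$, hence $c=1$ and $s=t$.

Translate the first class by $z_r$ and the second by $-z_r$. Since $\Sigma^{-1}(a-z_r)=\lambda_rz_r$, the Bayes classifier for this attack predicts the second class on $A_r=\{x:\langle z_r,x\rangle\ge0\}$. Its error is
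$$\mu_1\{\langle z_r,x\rangle\ge-r^2\}+\mu_2\{\langle z_r,x\rangle<r^2\}.$$
Each term also bounds the corresponding error of $A_r$ under every attack of budget $r$. So the sum equals $R_r$, and every optimal attack attains both terms. In particular, any coupling of budget $r$ from $\mu_1$ to an optimal attack sends almost every $x$ with $\langle z_r,x\rangle\ge-r^2$ into $A_r$.

Suppose $W_\infty(\rho^s,\rho^t)\le t-s$. Gluing gives a coupling $(x,x_s,x_t)$ of $\mu_1,\rho_1^s,\rho_1^t$ with $\|x_s-x\|\le s$ and $\|x_t-x_s\|\le t-s$. For any $\eta>0$, linear independence gives positive mass to the event
$$-r^2\le\langle z_r,x\rangle\le-r^2+\eta\qquad\text{for both }r=s,t.$$
Almost everywhere on this event, $\langle z_r,x_r-x\rangle\ge r^2-\eta$ and $\|x_r-x\|\le r$. These imply $\|x_r-x-z_r\|^2\le2\eta$. Letting $\eta\to0$ yields $\|z_t-z_s\|\le t-s=\|z_t\|-\|z_s\|$, which contradicts linear independence. ∎

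*Proof of Lemma 3.* For small $\eta>0$, take $\zeta=\eta^4$, $t_k=1+\frac12\eta^3(k+\frac32)$, and
$$u_i=\big(\eta i,\ 0,\ -1+\tfrac14\eta^2i^2-\eta^3i\big),\qquad v_j=\big(0,\ \eta j,\ 1-\tfrac14\eta^2j^2+\eta^3j\big).$$
Implied constants below depend only on $n$ and $L$. Expanding the square gives
$$\|u_i-v_j\|=2+\eta^3(i+j)+O(\eta^4),$$
which proves property 1.

Let $z_{ij}=(u_i+v_j)/2$. By the parallelogram law, every $z\in F^n_{ij}$ satisfies
$$\|z-z_{ij}\|^2\le(t_n+\zeta)^2-\tfrac14\|u_i-v_j\|^2=O(\eta^3).$$
Since $L(t_n-t_1)=O(\eta^3)$, the set $U_{ij}$ lies within $O(\eta^{3/2})$ of $z_{ij}$. The points $z_{ij}$ are $\eta/2$-separated, so the sets $U_{ij}$ are disjoint.

Let $z\in U_{ij}$ and $i'\ne i$. The triangle inequality through $v_j$ gives $\|z-u_i\|\ge1-O(\eta^3)$. The function $z\mapsto\|z-u_{i'}\|^2-\|z-u_i\|^2$ is affine with gradient $O(\eta)$, and direct expansion gives it the value $\frac12\eta^2(i-i')^2+O(\eta^3)$ at $z_{ij}$. Hence
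$$\|z-u_{i'}\|^2\ge1+\tfrac12\eta^2-O(\eta^{5/2})>(t_n+\zeta)^2.$$
The isometry $(a,b,c)\mapsto(b,a,-c)$ exchanges the two families and gives the claim for $v_{j'}$. ∎

## Appendix C: Proofs from Section 5

*Proof of Lemma 4.* Finite $m$-regular graphs of girth at least $g$ exist [8]. A component of the bipartite double cover of one of them is a connected bipartite graph $G_0$ with the same two properties. By König's theorem, its edge set $E$ has a proper coloring with $m$ colors. Fix a vertex $o$.

Associate to each walk from $o$ the vector in $\mathbb F_2^E$ that records how often each edge is used, modulo two. Let $V$ be the set of these vectors. A vector $x\in V$ determines the endpoint $v(x)$ of its walk, because the odd-degree vertices of the edge set $x$ are $\{o\}\triangle\{v(x)\}$.

Define $\sigma_jx$ by flipping the coordinate of the edge of color $j$ at $v(x)$. Let $h_j(x)$ be the parity of the number of edges of color $j$ in $x$. Properties 1 and 2 and connectedness follow. The map $v:G\to G_0$ preserves colors, so it sends cycles to closed non-backtracking walks. Thus $G$ has girth at least $g$.

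Suppose $0<d_H(x,x')<g$. The edge set $x+x'$ is then a nonempty forest, and its odd-degree vertices are $\{v(x)\}\triangle\{v(x')\}$. It therefore has exactly two leaves and is a path from $v(x)$ to $v(x')$. Following the colors of this path in $G$ leads from $x$ to $x'$ in $d_H(x,x')$ steps. ∎

*Proof of Lemma 5.* We use a local form of the one-point extension argument of [1]. If $x,x'\in V$ and $\|x-x'\|\le10L$, then (3) gives $d_H(x,x')\le(20L)^q<g$. Hence
$$d_G(x,x')\le(2\|x-x'\|)^q\le\tfrac\lambda5\|x-x'\|.\tag{7}$$
So the identity on $V$ satisfies the required inequality. By Zorn's lemma, it has a maximal extension $f$ that satisfies the inequality on a domain $Y$ with $V\subseteq Y\subseteq V^L$.

The inequality also holds for $z',z''\in Y$ with $4L<\|z'-z''\|\le8L$. To see this, choose vertices within $L$ of $z'$ and $z''$. They are at most $10L$ apart, so (7) gives
$$d_G(f(z'),f(z''))\le\lambda L+2\lambda L+\lambda L\le\lambda\|z'-z''\|.$$

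Suppose $z\in V^L\setminus Y$, and choose a vertex $x$ within $L$ of $z$. For each $z'\in Y\cap B_{4L}(z)$, consider the closed ball in $G$ with center $f(z')$ and radius $\lambda\|z-z'\|$. By the preceding paragraph, these balls intersect pairwise, and their centers lie within $5\lambda L$ of $x$.

All these balls therefore lie in the ball of radius $9\lambda L$ about $x$, which is a tree because $g>20\lambda L$. Pairwise intersecting compact subtrees of a tree have a common point. Taking this point as $f(z)$ contradicts maximality. ∎

## Appendix D: Proofs from Section 6

### D.1 Stopped Random Walks

In this subsection, $V\subset\mathcal X$ is finite and $D=8Sm^{1/q}$. We consider Markov chains on $V$ whose steps have length at most one.

**Lemma 9.** *Let $(Z_i)$ be such a chain, stationary and reversible. Let $N_n$ be the largest number of integer intervals $[s,t]\subseteq[0,n]$ with disjoint interiors and $\|Z_t-Z_s\|>D$. Then $\mathbb EN_n\le2n/m$.*

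*Proof.* Let $b(x)=\mathbb E[Z_1-Z_0\mid Z_0=x]$, so that $\|b\|\le1$. Following [13], put
$$\xi_i=Z_i-Z_{i-1}-b(Z_{i-1}),\qquad\xi'_i=Z_{i-1}-Z_i-b(Z_i).$$
The $\xi_i$ are martingale differences, and by reversibility so are $\xi'_n,\dots,\xi'_1$. All have norm at most $2$. Moreover,
$$2(Z_t-Z_s)=\sum_{s<i\le t}\xi_i-\sum_{s<i\le t}\xi'_i-b(Z_t)+b(Z_s).$$
If $\|Z_t-Z_s\|>D$, then one of the two sums has norm greater than $D-1\ge D/2$.

Let $M$ be either martingale. Set $\tau_0=0$, and let $\tau_j$ be the first time after $\tau_{j-1}$ at which $M$ is farther than $D/4$ from $M_{\tau_{j-1}}$. Let $J$ count the $j\ge1$ with $\tau_j\le n$. Whenever $\|M_t-M_s\|>D/2$, the interval $(s,t]$ contains some $\tau_j$. So $J$ bounds the number of such intervals with disjoint interiors.

Apply (1) to the martingale with differences $(M_i-M_{i-1})\mathbf 1\{\tau_{j-1}<i\le\tau_j\}$, and sum over $j$. This gives $(D/4)^q\,\mathbb EJ\le n(2S)^q$, that is, $\mathbb EJ\le n/m$. Adding the bounds for the two martingales proves the lemma. ∎

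Lemma 9 is an average over starting points, whereas $W_\infty$ requires control at every point. We obtain that control by stopping the walk sooner where it escapes faster. Given $\kappa:V\to[1/m,1]$, the *stopped walk* stops with probability $\kappa(x)$ at each time it is at $x$, including time zero.

**Lemma 10.** *Let the chain be reversible with respect to a measure $\nu$ with support $V$. There is $\kappa:V\to[1/m,1]$ such that:*

1. *For every $x$, the stopped walk from $x$ visits a point outside $B_D(x)$ with probability at most $1/4$.*
2. *For every $A\subseteq V$, we have $\sum_{x\in A}\kappa(x)\nu(x)\le\frac9m\nu(A^{D+1})$.*

*Proof.* Let $\psi_\kappa(x)$ be the probability in property 1. It is continuous in $\kappa$, because the length of the stopped walk has a uniform geometric tail. By Brouwer's theorem, the map that sends $\kappa$ to $\kappa+\psi_\kappa-\frac14$, truncated coordinatewise to $[1/m,1]$, has a fixed point. Fix one, and write $\psi=\psi_\kappa$.

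If $\psi(x)>\frac14$, then $\kappa(x)=1$, which forces $\psi(x)=0$. This proves property 1. If $\psi(x)<\frac14$, then $\kappa(x)=1/m$. Consequently
$$\kappa\le\tfrac1m+4\kappa\psi.\tag{8}$$

Fix a nonempty $A$ and let $W=V\cap A^{D+1}$. Modify the chain on $W$ so that it stays put instead of leaving $W$. The modified chain is reversible with respect to $\nu|_W$. Started at $x\in A$, it has the original law up to and including its first exit from $B_D(x)$.

Run the modified chain $(Z_i)$ in stationarity. Given its trajectory, mark each time $i$ independently with probability $\kappa(Z_i)$. Call $i$ *long* if $Z_i\in A$, the time $i$ is marked, and $\|Z_j-Z_i\|>D$ for some $j>i$ with no mark strictly between $i$ and $j$. Each time is long with probability at least
$$\frac1{\nu(W)}\sum_{x\in A}\nu(x)\kappa(x)\psi(x).$$

The intervals $[i,j]$ belonging to distinct long times have disjoint interiors. Among those with $i<n$, at most one ends after $n$. By Lemma 9, the expected number of long times before $n$ is at most $2n/m+1$. Letting $n\to\infty$ gives
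$$\sum_{x\in A}\nu(x)\kappa(x)\psi(x)\le\tfrac2m\nu(W).$$
Together with (8), this proves property 2. ∎

### D.2 Proofs from Section 6.1

*Proof of Lemma 6.* Let $\pi_y$ couple $\rho_y$ and $\rho'_y$ with displacement at most one. Define a chain that takes a step of color $y$ from $x$ to $x'$ with probability
$$P_y(x,x')=\frac{\pi_y(x,x')+\pi_y(x',x)}{8m\,\nu(x)}.$$
By the packing assumptions, each color has probability at most $1/(4m)$ per step, and all colors together have probability at most $1/4$. With the remaining probability $P_0(x,x)$, the chain takes a step of color $0$ that stays at $x$. Each $P_y$ is reversible with respect to $\nu$.

Take $\kappa$ from Lemma 10. A walk records both its states $x_0,\dots,x_k$ and its colors $c_0,\dots,c_{k-1}$. Its probability as a stopped walk is
$$\Pr(\alpha)=\kappa(x_k)\prod_{i<k}(1-\kappa(x_i))P_{c_i}(x_i,x_{i+1}).$$
Call the walk *$y$-good* if it stays in $B_D(x_0)$ and never uses color $y$. The expected number of steps is at most $m$, so color $y$ is used with probability at most $1/4$. Thus, from every starting point, the stopped walk is $y$-good with probability at least $1/2$.

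*The routes.* Draw $(x,x')$ according to $\pi_y$. Run independent stopped walks $\alpha$ from $x$ and $\beta$ from $x'$, each conditioned to be $y$-good. Let $a$ and $b$ be their endpoints, and let $\Phi_y$ be the resulting measure of $(x,a,b,x')$. Property 1 holds.

*The outer segments.* Let $T(x,a)$ be the probability that the unconditioned stopped walk from $x$ ends at $a$, multiplied by $\mathbf 1\{\|x-a\|\le D\}$. The marginals of $(x,a)$ and $(b,x')$ are dominated by
$$Q^{(1)}(x,a)=2\nu(x)T(x,a)\qquad\text{and}\qquad Q^{(3)}(b,x')=2\nu(x')T(x',b).$$

*The middle segment.* A pair $(\alpha,\beta)$ of $y$-good walks has weight at most
$$4\pi_y(x,x')\Pr(\alpha)\Pr(\beta)\le32m\,\nu(x)P_y(x,x')\Pr(\alpha)\Pr(\beta).$$
Let $\omega$ be the walk from $a$ to $b$ that follows $\alpha$ backward, takes the step of color $y$ from $x$ to $x'$, and then follows $\beta$. Write $\Pr^+$ for the law of the stopped walk when stopping at time zero is disabled. Reversibility gives
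$$\nu(x)P_y(x,x')\Pr(\alpha)\Pr(\beta)=\nu(a)\kappa(a){\Pr}^+(\omega).$$
The walk $\omega$ has exactly one step of color $y$, so it determines $(\alpha,\beta)$. Hence the marginal of $(a,b)$ is dominated by
$$Q^{(2)}(a,b)=32m\,\nu(a)\kappa(a)\,T^+(a,b).$$
Here $T^+(a,b)$ is the $\Pr^+$-probability that the walk from $a$ ends at $b$, multiplied by $\mathbf 1\{\|a-b\|\le2D+1\}$.

The measure $Q=Q^{(1)}+Q^{(2)}+Q^{(3)}$ does not depend on $y$, so property 2 holds. Its support is as required. Finally, Lemma 10 gives
$$Q(A\times V)\le2\nu(A)+288\,\nu(A^{D+1})+2\nu(A^D)\le292\,\nu(A^{D+1}).\qquad∎$$

The next lemma moves mass along a single route. Its mixing step follows Brenier's construction of generalized incompressible flows [5].

**Lemma 11.** *Let $\alpha\preceq\mathrm{Leb}|_{[0,4]}$ and $\alpha'\preceq\mathrm{Leb}|_{[1,5]}$ have equal mass. There is a family $(\alpha_s)_{0\le s\le9}$ from $\alpha$ to $\alpha'$ that is $1$-Lipschitz in $W_\infty$ and satisfies $\alpha_s\preceq\mathrm{Leb}|_{[\theta,4+\theta]}$, where $\theta=\min\{1,(s-4)_+\}$.*

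*Proof.* Let $F(u)=\operatorname{dist}(u,8\mathbb Z)$ and let $\xi$ be uniform on $[-1,1]$. For $0\le s\le4$, move $u\in[0,4]$ to $F(u+s\xi)$. This random map preserves Lebesgue measure on $[0,4]$, because $F$ is even, $\xi$ is symmetric, and translations preserve the uniform measure on $\mathbb R/8\mathbb Z$. At $s=4$, its output is uniform for every $u$.

So by time $4$ the measure $\alpha$ has become a multiple of $\mathrm{Leb}|_{[0,4]}$. Translate it by one during $[4,5]$. During $[5,9]$, run the corresponding construction for $\alpha'$ backward. ∎

*Proof of Lemma 7.* The case $r=0$ is trivial, and otherwise we may scale to $r=1$. Take $Q$ and $\Phi_y$ from Lemma 6. Put $N=293$ and $\beta=(N-1)\nu/N$. For $e\in V^2$, let $U_e$ be the uniform probability measure on the segment joining its two points. This is a point mass if they coincide.

Apply Proposition 1 to $Q(\cdot\times V)/N$ and $\beta$. We obtain numbers $k(x,e)\ge0$ with
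$$\sum_ek(x,e)\le1,\qquad\sum_x\beta(x)k(x,e)=Q(e)/N,$$
where $k(x,e)>0$ only if $x$ is within $D+1$ of the first point of $e$.

We use $N$ rounds. For $j=0,\dots,N-1$, round $j$ takes $\sigma_y+\rho_y/N$ to $\sigma_y+\rho'_y/N$, where
$$\sigma_y=\frac{(N-1-j)\rho_y+j\rho'_y}{N}\preceq\beta.$$
These rounds concatenate to a curve from $\rho$ to $\rho'$. Each has three stages.

*Stage 1: fill the segments.* A particle of $\sigma_y$ at $x$ chooses $e$ with probability $k(x,e)$, and moves linearly to a point drawn from $U_e$. With the remaining probability it stays at $x$. This stage has length at most $3D+2$.

The rule is the same for all labels, so the moving image of $\beta$ dominates the image of each $\sigma_y$. The measures $\rho_y/N$ stay under $\nu/N$. Thus $\operatorname{acc}\le|\beta|+|\nu|/N=|\nu|$. At the end of the stage, class $y$ is
$$\frac{\rho_y}N+\sigma_y^0+\sum_ec_{y,e}\frac{Q(e)}NU_e,\qquad0\le c_{y,e}\le1.\tag{9}$$
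Here $\sigma^0_y\preceq\beta^0$ are the parts of $\sigma_y$ and $\beta$ that chose no segment, and $|\beta^0|+|Q|/N=|\beta|$.

*Stage 2: move along the routes.* For a route $v$, write $e_i=(v_{i-1},v_i)$. Define $\gamma_v:[0,5]\to\mathcal X$ to equal $v_0$ on $[0,1]$, to traverse $e_i$ affinely on $[i,i+1]$ for $i=1,2,3$, and to equal $v_3$ on $[4,5]$. For routes of positive weight, this map is $(2D+1)$-Lipschitz.

For each $y$ and $v$, apply Lemma 11 to the densities
$$\mathbf 1_{[0,1]}+\sum_{i=1}^3c_{y,e_i}\mathbf 1_{[i,i+1]}\qquad\text{and}\qquad\sum_{i=1}^3c_{y,e_i}\mathbf 1_{[i,i+1]}+\mathbf 1_{[4,5]}.$$
Push the resulting family forward by $\gamma_v$, multiply by $\Phi_y(v)/N$, and sum over $v$. The sum starts at $\rho_y/N+\sum_ec_{y,e}Q_y(e)U_e/N$, which is part of (9) because $Q_y\preceq Q$. Leave the rest of (9) fixed.

This stage has length at most $9(2D+1)$, and its net effect is to replace $\rho_y$ by $\rho'_y$ in (9). At every intermediate time, class $y$ is dominated by
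$$\frac{(1-\theta)\rho_y+\theta\rho'_y}N+\beta^0+\sum_e\frac{Q(e)}NU_e\ \preceq\ \frac\nu N+\beta^0+\sum_e\frac{Q(e)}NU_e.$$
The right side does not depend on $y$ and has mass $|\nu|$.

*Stage 3: empty the segments.* Run Stage 1 backward, with $\rho'_y/N$ held fixed.

The total length is at most $N\,[2(3D+2)+9(2D+1)]\le CSm^{1/q}$. ∎

### D.3 Proofs from Section 6.2

*Proof of Lemma 8.* (a) Let $g$ be optimal in (6) with $m=K$. Let $f_y(z)$ be the largest $g_v$ among atoms of label $y$ within distance $t$ of $z$, or zero if there are none. The maximizing atoms form a group, so $\sum_yf_y\le1$. Every attack $\rho$ of budget $t$ therefore satisfies
$$\operatorname{acc}(\rho)\ge\sum_y\int f_y\,d\rho_y\ge\sum_v\mu(v)g_v=a_K(t).$$
Hence $R_t\le1-a_K(t)$.

Now take an optimal $w$ for $a_K(t)$. Split each group $e$ into $\lceil|e|/m\rceil\le1+(|e|-1)/m$ groups of size at most $m$. Since $\sum_ew_e|e|=1$, this gives $a_m(t)\le a_K(t)+(1-a_K(t))/m$. The second claim follows.

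(b) Write $e,z_e$ for the groups and points at budget $s$, and $e',z'_{e'}$ for those at budget $t$. Let $g$ be optimal in (6) at budget $t$, and define
$$\Gamma(e,e')=\sum_{v\in e\cap e'}\frac{g_v\,w_e\,w'_{e'}}{\mu(v)}.$$
Every $s$-group is a $t$-group. Dual feasibility and complementary slackness therefore give
$$\sum_{e'}\Gamma(e,e')=w_e\sum_{v\in e}g_v\le w_e,\qquad\sum_e\Gamma(e,e')=w'_{e'}\sum_{v\in e'}g_v=w'_{e'}.$$
If $\Gamma(e,e')>0$, then the groups share an atom, so $\|z_e-z'_{e'}\|\le s+t$.

For $0\le\theta\le1$, define a configuration $\tilde\rho^\theta$ as follows. For each pair $(e,e')$ and each label in $e'$, place mass $\Gamma(e,e')$ of that label at $(1-\theta)z_e+\theta z'_{e'}$. This is a curve of length at most $s+t$ that ends at $\rho(w')$. Along it, $\operatorname{acc}\le\sum_{e,e'}\Gamma(e,e')\le a_m(s)$.

Both $\rho(w)$ and $\tilde\rho^0$ are $m$-packed in $\nu=\sum_ew_e\delta_{z_e}$, which has mass $a_m(s)$. The triangle inequality through $\mu$ and $\rho(w')$ gives $W_\infty(\rho(w),\tilde\rho^0)\le2(s+t)\le4t$. Join $\rho(w)$ to $\tilde\rho^0$ by Lemma 7, and then follow $(\tilde\rho^\theta)$. ∎
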